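# Partition-Merge at the Optimal Width, and Modularity Optimization without Growth Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blondel, Jung, Kohli and Shah gave a randomized linear-time $(1-\delta)$-approximation for MAP inference and for modularity optimization on graphs of polynomial growth of degree $\rho$. Its cost per vertex is exponential in $\delta^{-\rho}$, up to logarithmic factors. We strengthen their theorem in two directions. First, for modularity we need neither a growth bound nor a degree bound. If deleting a small fraction of the edges leaves treewidth $\tau$, a deterministic merge step gives a $(1-\delta)$-approximation in time $(\tau/\delta)^{O(\tau)}n$, even when the optimum tends to zero. This yields efficient approximation schemes for planar, minor-free and bounded-treewidth graphs, and answers a question of Meeks and Skerman. Second, for every growth function we determine the treewidth that the blocks must have, and show that it governs the complexity of both problems. For polynomial growth the exponent drops to $\delta^{1-\rho}$, up to logarithmic factors. Under the Satisfiability Hypothesis no algorithm achieves a smaller power.

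## 1 Introduction

One way to optimize over a large graph is to cut it into blocks, optimize inside each block, and combine the answers. Blondel, Jung, Kohli and Shah [5] analyzed this strategy, which they call Partition-Merge (PM), on graphs whose balls of radius $r$ have at most $Cr^\rho$ vertices. Their main theorem achieves a $1-\delta$ fraction of the optimum in expectation, for both MAP inference and modularity, using blocks of order $C^{\rho+1}\delta^{-\rho}\log^\rho(C/\delta)$. We ask how much of the hypothesis is needed, and what the accuracy $\delta$ must cost.

**Summary of results.** For modularity, we replace polynomial growth by the assumption that deleting few edges leaves bounded treewidth (Theorem 2). On planar graphs of arbitrary degree the running time is $2^{O(\delta^{-1}\log(2/\delta))}n$. On graphs of treewidth $\tau$ it is $g(\tau)\,\delta^{-O(\tau)}n$ for a function $g$.

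Large degrees cause two difficulties. The optimum can be arbitrarily small, so an additive error does not give a relative one. Good clusters can also be very large, so they cannot be confined to small blocks. For the first difficulty, we prove that the modularity of a sparse graph is small only when nearly all its vertices have the same neighborhood. For the second, we merge partial solutions along a hierarchy, with a precision that increases from level to level.

For graphs with an arbitrary growth bound $f$, we define an explicit width function $W_f$. A deterministic version of PM solves both problems in time essentially exponential in $W_f(O(1/\delta))$ (Theorem 1). Conversely, no partition has essentially smaller width, and either problem encodes gap Max-Cut instances of size proportional to $W_f(\Omega(1/\delta))$ (Theorem 3).

The results have limits. The modularity theorems concern unweighted graphs. The lower bound on running time is conditional, and it fixes the power of $W_f$ in the exponent but not the logarithmic factors.

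### Related work and our contributions

Our partition uses ball growing, due to Awerbuch [3]. Centering at a heaviest ball of smaller radius appears in [14], and our reweighting is an instance of the multiplicative weights method [2]. Deleting a small part of a graph to bound its treewidth is Baker's method [4]; see [9, 12] for extensions.

**MAP inference.** Approximation schemes for Max-CSPs exist on all fractionally treewidth-fragile classes [26]. For MAP our contribution is therefore quantitative. When $C$ and $\rho>1$ are fixed, a randomized algorithm with the exponent of Theorem 1(a) can also be obtained by combining [5] with the separator bound of Le Coz and Gournay [20]. Theorem 1 treats every growth function, deterministically and with absolute constants, and Theorem 3 matches it.

Marx [21] proved lower bounds for planar approximation schemes using short PCPs. Cáceres, Kisfaludi-Bak and Odak [6] proved lower bounds under Gap-ETH for CSPs with large alphabets on grids of any dimension. Our bound applies to binary variables, non-integer $\rho$, intermediate growth, and modularity. Campbell et al. [7] observed that subdividing edges brings a graph within any superlinear growth bound, and we use a quantitative form of this.

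**Modularity optimization for clustering.** On general graphs, approximation within any constant factor is NP-hard [10]. Modularity tends to $1$ on bounded-treewidth and minor-free graphs whose maximum degree is $o(m)$, where $m$ is the number of edges [19, 22]. Lower bounds for other sparse graphs are known under conditions on the degrees [1].

The closest algorithm is that of Meeks and Skerman [23]. It gives a $(1-\delta)$-approximation on graphs of bounded treewidth in time $n^{O(1/\delta)}$. They ask whether time $g(\tau,\delta)n^{O(1)}$ is possible, and Theorem 2 shows that it is. We know of no earlier approximation scheme for all planar graphs. Our merge step builds on Lampis's rounding of dynamic programming tables [18] and Frederickson's clustering of trees [15].

**Organization.** Section 2 fixes notation, Section 3 describes the algorithm, and Section 4 states the theorems. Sections 5, 6 and 7 contain the proofs for MAP, for modularity, and for the lower bounds. Section 8 concludes.

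## 2 Setup

**Graphs.** Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. Write $d_v$ for the degree of $v$, and $B(v,r)$ for the set of vertices at distance at most $r$ from $v$. For $S\subseteq V$, let $N(S)$ be the set of neighbors of $S$ outside $S$, let $e(S)$ count the edges inside $S$, and let $\operatorname{vol}(S)=\sum_{v\in S}d_v$. Arithmetic operations have unit cost.

**Definition 1 (Growth and width).** A *growth function* is a nondecreasing $f:\mathbb N\to\mathbb N$ with $f(r)\ge3r$. A graph has *growth $f$* if $|B(v,r)|\le f(r)$ for all $v$ and all $r\ge1$. For integers $\ell\ge1$ and real $x\geq 1$, put
$$h(\ell)=\min\{h\in\mathbb N:\ f(h\ell)\le \ell\,2^h\},\qquad W_f(x)=\max_{1\le \ell\le x}2^{h(\ell)},$$
where $\mathbb N=\{1,2,\dots\}$ and $\min\emptyset=\infty$. Put $W_f(x)=1$ for $x<1$.

Growth $f$ passes to subgraphs. Since $f(r)\ge 3r$, we have $h(\ell)\ge4$. All degrees are less than $f(1)\le W_f(1)$.

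Call $f$ *subexponential* if $\liminf_r(\log f(r))/r=0$. This holds exactly when every $h(\ell)$ is finite. Indeed, if $r\ge\ell$ and $f(r)\le2^{r/(2\ell)}$, then $h(\ell)\le\lfloor r/\ell\rfloor$. If instead $f(r)\ge2^{\sigma r}$ for some $\sigma>0$ and all $r$, then $h(\ell)=\infty$ for large $\ell$.

For $f(r)=\lceil Cr^\rho\rceil$ with $C\ge3$ and $\rho\ge1$, put $A=C\ell^{\rho-1}$. Then $h(\ell)$ is the least $h$ with $Ah^\rho\le2^h$, and so
$$W_f(\ell)=\Theta_\rho\big(A\log^\rho A\big).\tag{1}$$

We use two facts about treewidth.

* If every subgraph of $G$ has a set of at most $k$ vertices whose deletion leaves components of at most half the order of that subgraph, then $G$ has treewidth at most $15k$ [13].
* If $G$ has treewidth at most $\tau$, a tree decomposition of width at most $2\tau+1$ can be found in time $2^{O(\tau)}n$ [17].

**Pairwise graphical model and MAP.** Given an alphabet $\Sigma$ with $|\Sigma|\ge2$, the task is to maximize
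$$\mathcal H(x)=\sum_{v\in V}\theta_v(x_v)+\sum_{uv\in E}\theta_{uv}(x_u,x_v)\qquad\text{over }x\in\Sigma^V.$$
As in the proofs of [5], the log-potentials $\theta$ are nonnegative. Let $x^*$ be a maximizer and let $\mathcal H^*=\mathcal H(x^*)$.

**Clustering and modularity.** A clustering $\chi$ is a partition of $V$, which we also view as a coloring. For $m\ge1$ its modularity is $\mathcal M(\chi)=Q(\chi)/m$, where
$$Q(\chi)=\sum_{S\in\chi}\Big(e(S)-\frac{\operatorname{vol}(S)^2}{4m}\Big).$$
We call $\operatorname{vol}(S)^2/4m$ the *tax* on $S$. Write $\mathcal M^*$ and $Q^*$ for the maxima. Isolated vertices do not affect $Q$, so we discard them.

## 3 Partition-Merge Algorithm

**Step 1. Partition.** The input is a graph of growth $f$, an integer $\ell$ with $W=W_f(\ell)<\infty$, and nonnegative edge weights $w$. Let $\mu(v)$ be the total weight of the edges at $v$. In the graph induced by the vertices not yet assigned to a block, call a ball $S$ of radius less than $h(\ell)\ell$ *thin* if
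$$\mu(N(S))\le\frac3\ell\,\mu(S).$$
While a thin ball exists, make it a block and remove it. On other graph classes, this step is replaced by the routine of Definition 2 below.

**Step 2. Merge.**

* *MAP.* Start with $w_e=\max\theta_e$ and perform $\nu=\ell\lceil\log_2(3W)\rceil$ rounds. In each round, run Step 1, apply a centralized algorithm $\mathcal A$ to every block, and concatenate the assignments. Then double the weight of every edge that was cut. Output the best of the $\nu$ assignments.
* *Modularity.* Before partitioning, set aside a largest class of vertices with identical neighborhoods. Partition the remaining graph with unit weights, and take a tree decomposition of its uncut edges. Merge adjacent regions of this decomposition level by level, keeping a short table of partial clusterings for each region. Finally insert the vertices that were set aside. Section 6 gives the details.

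**Computation cost.** In Step 1, keep a queue of centers to be tested. A test inspects at most $f(h(\ell)\ell)\le\ell W$ vertices. When a vertex is removed, put the remaining vertices within distance $h(\ell)\ell$ of it back in the queue. There are at most $n(1+\ell W)$ tests, so Step 1 takes time $(\ell W)^{O(1)}n$.

## 4 Main results

### 4.1 Graphs with bounded growth

**Theorem 1.** *Let $f$ be subexponential, let $G$ have growth $f$, and let $\delta\in(0,1)$. Put $\ell=\lceil10/\delta\rceil$ and $W=W_f(\ell)$. The following guarantees hold deterministically.*

*(a) If $\mathcal A$ is exact, then $\mathcal H(\hat x)\ge(1-\delta)\mathcal H^*$. This takes time $\ell^{O(1)}|\Sigma|^{O(W)}n$, with absolute implied constants.*

*(b) If $\mathcal A$ is an $\alpha(n)$-approximation with $\alpha$ nondecreasing, then*
$$\mathcal H(\hat x)\ge\frac{1-\delta}{\alpha(\ell W)}\,\mathcal H^*.$$

*(c) A clustering with $\mathcal M(\hat\chi)\ge(1-\delta)\mathcal M^*$ is found in time $c_f\,(W'/\delta)^{O(W')}n$, where $W'=W_f(c_f/\delta)$, and $c_f$ and the implied constant depend only on $f$.*

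### 4.2 General sparse graphs

**Definition 2.** Let $\mathcal G$ be a class of graphs closed under subgraphs, and let $\tau:(0,1)\to\mathbb N$ be nonincreasing. A *partition routine of width $\tau$* takes $G\in\mathcal G$ and $\varepsilon\in(0,1)$. It returns a set $\mathcal B$ of at most $\varepsilon|E(G)|$ edges such that $G-\mathcal B$ has treewidth at most $\tau(\varepsilon)$.

**Theorem 2.** *Suppose that $\mathcal G$ has a partition routine of width $\tau$. There are constants $c,c'>0$, depending only on $\tau(1/2)$, with the following property. Given $G\in\mathcal G$ and $\delta\in(0,1)$, put $\varepsilon=c\delta$. A clustering with*
$$\mathcal M(\hat\chi)\ge(1-\delta)\mathcal M^*$$
*can be computed deterministically with at most one call to the routine and additional time*
$$\Big(c'+\big(\tau(\varepsilon)/\varepsilon\big)^{O(\tau(\varepsilon))}\Big)\,n.$$

### 4.3 Lower bounds

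The Satisfiability Hypothesis (SH) [27] says that there is no $\beta<1$ for which 3-SAT formulas of size $N$ can be decided in time $2^{O(N^\beta)}$. We do not assume ETH or Gap-ETH; see [24] for the present standing of these hypotheses.

Let GapCut be the problem of estimating, within $\gamma_0N$, the maximum cut of a graph with $N$ edges and maximum degree at most $\Delta_0$. For suitable absolute constants $\gamma_0,\Delta_0$, a 3-SAT instance of size $N_0$ reduces in polynomial time to GapCut with $N=N_0\operatorname{polylog}N_0$. This follows from Dinur's quasilinear PCP [11] and the linear-size reductions of [25]. Hence GapCut is NP-hard, and under SH it has no $2^{O(N^\beta)}$ algorithm with $\beta<1$.

**Theorem 3.** *There are absolute constants $C_0,\gamma>0$ such that the following hold whenever $f(r)\ge C_0r$ for all $r$.*

*(a) Let $f$ be subexponential. For every $\delta$ there is a graph of growth $f$ in which deleting at most $\delta m$ edges always leaves treewidth at least $\gamma W_f(\gamma/\delta)-1$.*

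*(b) Suppose also that $f(r)\ge r^{1+\sigma}$ for some $\sigma>0$, and that $f(r)$ is computable in time polynomial in $r$. Suppose that binary MAP or modularity can be $(1-\delta)$-approximated on graphs of growth $f$, for all $\delta$, in time $\Psi(W_f(\gamma/\delta))\,(n/\delta)^{O(1)}$ with $\Psi$ nondecreasing. Then GapCut can be solved in time $\Psi(O(N))\,N^{O(1)}$. In particular, SH excludes $\Psi(W)=2^{O(W^\beta)}$ for every $\beta<1$.*

*(c) If $f$ is not subexponential, then for some $\delta>0$ both problems are NP-hard to $(1-\delta)$-approximate on graphs of growth $f$.*

### 4.4 Discussion of results

For polynomial growth with $\rho>1$, equation (1) gives the following comparison for MAP. Factors depending only on $\rho$ are omitted.

| | Theorem 1 of [5] | Theorem 1 |
|---|---|---|
| Guarantee | in expectation | always |
| Block size | $C^{\rho+1}\delta^{-\rho}\log^\rho(C/\delta)$ | $C\delta^{-\rho}\log^\rho(C/\delta)$ |
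| Exponent in the time per block | $C^{\rho+1}\delta^{-\rho}\log^\rho(C/\delta)$ | $C\delta^{1-\rho}\log^\rho(C/\delta)$ |
| Ratio with approximate $\mathcal A$ | $1/\alpha-\delta$ | $(1-\delta)/\alpha$ |

For modularity the exponent is $O_{C,\rho}(\delta^{1-\rho}\log^{\rho+1}(2/\delta))$. For $C\ge C_0$, Theorem 3(b) shows under SH that the power $\rho-1$ cannot be lowered for either problem. Parts (a) and (c) of Theorem 3 show that the width is optimal, and that subexponential growth is the exact limit of the approach.

Theorem 2 applies to the following classes, with no restriction on degrees.

* Planar graphs have a linear-time routine with $\tau(\varepsilon)=O(1/\varepsilon)$ [4].
* Graphs excluding a fixed minor have a polynomial-time routine with $\tau(\varepsilon)=O(1/\varepsilon)$ [9].
* For treewidth at most $\tau$, take $\mathcal B=\emptyset$. The time is $g(\tau)\delta^{-O(\tau)}n$.

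In the last case the exponent of $1/\delta$ must grow with $\tau$ unless $\mathrm{FPT}=\mathrm W[1]$. The reason is that $\delta<1/(4m^2)$ forces an exact answer, and the exact problem is $\mathrm W[1]$-hard in the treewidth [23].

## 5 Proof of Theorem 1: MAP inference

**Properties of the partition.** The next lemma is proved at the end of this section.

**Lemma 1.** *Step 1 assigns every vertex to a block. Each block has at most $\ell W$ vertices and treewidth at most $180W$. The edges between blocks have weight at most $(6/\ell)\,w(E)$.*

**Lower bound on $\mathcal H^*$.** We use the matching argument of [5].

**Lemma 2.** $\sum_e\max\theta_e\le2W\mathcal H^*$.

*Proof.* Degrees are below $W$, so greedy coloring splits $E$ into at most $2W$ matchings. The potentials on one matching can be maximized simultaneously, and all other terms of $\mathcal H$ are nonnegative. ∎

**Decomposition of $\mathcal H^*$.** Write $\theta_e^*$ for the value of $\theta_e$ at $x^*$.

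**Lemma 3.** *In some round, the set $\mathcal B$ of cut edges satisfies $\sum_{e\in\mathcal B}\theta_e^*\le(10/\ell)\mathcal H^*$.*

*Proof.* Assume $\mathcal H^*>0$. Let $c_e$ be the number of rounds in which $e$ is cut. By Lemma 1, each round multiplies the total weight by at most $1+6/\ell$. With Lemma 2 this gives
$$\sum_e2^{c_e}\max\theta_e\le2W\mathcal H^*\exp(6\nu/\ell).$$
The numbers $p_e=\theta_e^*/\mathcal H^*$ sum to at most $1$. Apply Jensen's inequality, placing the remaining mass at exponent $0$:
$$2^{\sum_ep_ec_e}\le1+\sum_ep_e2^{c_e}\le3W\exp(6\nu/\ell).$$
Hence
$$\frac1\nu\sum_ep_ec_e\le\frac9\ell+\frac{\log_2(3W)}\nu\le\frac{10}\ell.$$
The left side is the average over the rounds of $\sum_{e\in\mathcal B}p_e$. ∎

**Completing the proof of Theorem 1(a), (b).** In the round given by Lemma 3, the restrictions of $x^*$ to the blocks have total value at least $(1-\delta)\mathcal H^*$. On each block, $\mathcal A$ obtains at least a $1/\alpha(\ell W)$ fraction of that restriction's value. Cut edges contribute nonnegative amounts. This proves (b), and the case $\alpha=1$ gives the guarantee in (a).

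Dynamic programming on a tree decomposition solves a block exactly in time $|\Sigma|^{O(W)}$ per vertex. There are $O(\ell\log W)$ rounds, which gives the running time. ∎

**Proof of Lemma 1.** We first show that Step 1 cannot stop early.

**Proposition 1.** *If $h(\ell)<\infty$, every nonempty graph of growth $f$ has a thin ball, for any vertex weights $\mu\ge0$.*

*Proof.* Put $h=h(\ell)$ and $a=\lfloor\ell/4\rfloor$. Choose $v$ to maximize $\mu(B(v,2a))$. If the component of $v$ has at most $a$ vertices, it is a thin ball. Otherwise every ball of radius $a$ in this component has at least $a+1>\ell/4$ vertices.

Take a maximal set $P\subseteq B(v,h\ell-a)$ with pairwise distances greater than $2a$. The balls of radius $a$ around its points are disjoint subsets of $B(v,h\ell)$, which has at most $\ell2^h$ vertices. So $|P|\le2^{h+2}$. The balls of radius $2a$ around $P$ cover $B(v,h\ell-a)$. By the choice of $v$,
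$$\mu(B(v,h\ell-a))\le2^{h+2}\mu(B(v,2a)).$$
If no ball $B(v,r)$ with $2a\le r<h\ell-a$ were thin, we would have
$$\mu(B(v,h\ell-a))>(1+3/\ell)^{h\ell-3a}\mu(B(v,2a))\ge4^{h-3/4}\mu(B(v,2a)).$$
Since $h\ge4$, the two bounds contradict each other. ∎

Thus every vertex is assigned to a block, and blocks have at most $f(h(\ell)\ell)\le\ell W$ vertices. An edge from a block $S$ to a later block has an endpoint in $N(S)$, taken when $S$ is removed. The cut therefore has weight at most $(3/\ell)\mu(V)=(6/\ell)w(E)$.

For the treewidth, consider a subgraph of a block, with $p\le\ell W$ vertices. We find at most $12W$ vertices whose deletion leaves components of size at most $p/2$. If $p<2W$, delete all vertices. Otherwise put $j=\lfloor p/(2W)\rfloor$, so that $1\le j\le\ell$ and $j\ge p/(4W)$.

Apply Proposition 1 repeatedly, with $j$ in place of $\ell$ and $\mu\equiv1$, each time removing both $S$ and $N(S)$. The sets $N(S)$ contain at most $3p/j\le12W$ vertices in total. After they are deleted, every component lies in one ball $S$, and $|S|\le jW\le p/2$. By [13], the block has treewidth at most $180W$. ∎

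## 6 Proofs of Theorems 1 and 2: Modularity optimization

Put $k=2\tau(1/2)$. A graph of treewidth at most $\tau$ has at most $\tau$ edges per vertex. Hence every subgraph of $G\in\mathcal G$ has at most $k$ edges per vertex.

Vertices with the same neighborhood are *twins*. Let $I$ be a largest class of twins if it has at least $2k$ vertices, and let $I=\emptyset$ otherwise. Put
$$T=N(I),\quad t=|T|,\quad X=V\setminus(I\cup T),\quad n'=n-|I|,\quad s=|E(G-I)|.$$
The set $I$ is independent and has no neighbors in $X$. The inequality $t|I|\le k(t+|I|)$ gives $t\le2k$. Also
$$m=t|I|+s,\qquad s\le kn',\qquad\operatorname{vol}(X)\le2s.$$

**Lower bound on $\mathcal M^*$.** We will approximate $Q^*$ within a small multiple of $s$. The next lemma shows that this is a small relative error, even when $s$ is much smaller than $m$.

**Lemma 4.** *There are $c_1\in(0,1]$ and $n_1$, depending only on $k$, such that $n'\ge n_1$ implies $Q^*\ge c_1n'$.*

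*Proof.* Put $\eta=1/(16k^2(2k+3))$. Throughout, $n'$ is large in terms of $k$.

*Case 1: $n'\le\eta n$.* Here $|I|\ge n/2$, $t\ge1$, and $s\le2k\eta|I|<|I|/2$.

Give the vertices of $T$ the distinct colors $1,\dots,t$. Color $X$ in any way with colors $0,\dots,t$. Let $y$ be the number of monochromatic edges of $G-I$, and let $F\le2s$ be the volume of color $0$. Now color the vertices of $I$ one at a time, each with a color in $\{1,\dots,t\}$ of currently least volume. Each adds exactly one monochromatic edge.

Before $I$ is colored, each of these $t$ colors has volume at most $|I|+2s<2|I|$. Afterwards their mean volume is $(2m-F)/t\ge2|I|$. So the color of largest final volume received a vertex of $I$. Looking at the last such vertex, we see that the $t$ final volumes differ by at most $t$. Their squares therefore sum to at most $(2m-F)^2/t+t^3$. Using $m/t=|I|+s/t$,
$$Q^*\ge|I|+y-\frac{(2m-F)^2}{4mt}-\frac{t^3+F^2}{4m}\ge y+\frac{F-s}t-\frac{2s^2}m-1.\tag{2}$$

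Put $\zeta=2s^2/m+k+1$, and recall that $e(T)\le kt$. We apply (2) to two colorings of $X$.

First give all of $X$ color $0$. Then $y=e(X)$ and $F-s=e(X)-e(T)$, so
$$Q^*\ge e(X)-\zeta.\tag{3}$$

Next give each $x\in X$ the color of a neighbor in $T$, or color $1$ if it has none. Then $F=0$. Let $t_x$ be the number of neighbors of $x$ in $T$. We have
$$y-\frac st\ge\sum_{x:\,t_x\ge1}\Big(1-\frac{t_x}t\Big)-\frac{e(X)}t-k.$$
At least $|X|-2e(X)$ vertices of $X$ have no neighbor in $X$. Each has $1\le t_x\le t-1$, since it is neither isolated nor in $I$. Thus
$$Q^*\ge\frac{|X|-3e(X)}t-\zeta.\tag{4}$$

Adding $3$ times (3) to $t$ times (4) gives $Q^*\ge|X|/(t+3)-\zeta$. Here $|X|\ge n'-2k$, and
$$\frac{2s^2}m\le4k^2\eta n'=\frac{n'}{4(2k+3)}.$$
So $Q^*\ge n'/(2(2k+3))$ for large $n'$.

*Case 2: $n'>\eta n$.* We construct a fractional coloring of value zero and perturb it. In this case, constants in $O(\cdot)$ depend on $k$.

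Call a vertex a *hub* if its degree exceeds $\sqrt n$. There are $O(\sqrt n)$ hubs, and hence $O(\sqrt n)$ edges between hubs. Delete those edges. As a function of the vector $a$ of cluster volumes, the total tax is $\|a\|_2^2/(2\|a\|_1)$, whose partial derivatives lie in $[-1,1]$. So each deletion changes the value of any clustering by at most $3$. It therefore suffices to prove $Q^*=\Omega(n)$ for the new graph, to which $m$ and $d_v$ now refer. Neighborhoods of non-hubs are unchanged.

Give each hub $z$ its own color, and represent colors $c$ by orthonormal vectors $\mathbf e_c$. Let $A$ be the total degree of the hubs, and put $p=\sum_z(d_z/A)\mathbf e_z$. If $A=0$, let $p$ be the vector of a spare color. For a family of vectors $q=(q_v)$ define
$$\Phi(q)=\sum_{uv\in E}\langle q_u,q_v\rangle-\frac1{4m}\Big\|\sum_vd_vq_v\Big\|^2.$$
On actual colorings, $\Phi$ equals $Q$.

Let $q^0_z=\mathbf e_z$ for hubs, and $q_v^0=p$ for all other vertices. Then $\sum_vd_vq_v^0=2mp$. The edge sum is $A\|p\|^2+(m-A)\|p\|^2$, so $\Phi(q^0)=0$. For a non-hub $v$ with set of hub neighbors $Z_v$, the gradient of $\Phi$ in $q_v$ at $q^0$ is
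$$g_v=\sum_{z\in Z_v}\mathbf e_z-|Z_v|\,p.$$
Summing over the non-hubs gives $\sum_vg_v=Ap-Ap=0$.

Put $D=\lceil8k/\eta\rceil$, and call a non-hub *light* if its degree is at most $D$. For large $n$, all but at most $\eta n/4$ vertices are light. Define two sets of light vertices:

* $Y_1$ consists of those with a non-hub neighbor.
* $Y_2$ consists of those $v\notin Y_1$ that have a neighbor $z$ with $1-d_vp_z\ge1/(2D)$.

Let $v$ be any other light vertex. Each neighbor $z$ of $v$ has $p_z>(1-\frac1{2D})/d_v\ge\frac1{2D}$, and these values sum to more than $1-\frac1{2D}$. Hence $N(v)=\{z:p_z>\frac1{2D}\}$, and all such vertices are twins. At least $n'-2k$ vertices lie outside any class of twins of the original graph, so
$$|Y_1|+|Y_2|\ge n'-2k-\eta n/4\ge\eta n/2.$$

Choose an independent set $U\subseteq Y_1$ with $|U|\ge|Y_1|/(D+1)$, and attach each $u\in U$ to one non-hub neighbor. This gives disjoint stars with $|U|$ edges in total, which avoid $Y_2$. Partition the non-hubs into *groups*, consisting of these stars and of singletons. Every group has volume at most $(D+1)\sqrt n$.

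Give each group a *target* color. The target of $v\in Y_2$ is the hub $z$ in the definition of $Y_2$. Every other group gets a new color of its own. Write $c(v)$ for the target of the group containing $v$.

Fix $\beta\in(0,1/2]$ and color the groups independently. With probability $\beta$, the whole group takes its target. Otherwise its vertices take independent colors with distribution $p$. The mean color vector of a non-hub $v$ is
$$q_v=p+\beta(\mathbf e_{c(v)}-p).$$
Expand $\Phi(q)$ in $\beta$. Because $\sum_vg_v=0$, the linear coefficient is $\sum_v\langle g_v,\mathbf e_{c(v)}\rangle\ge|Y_2|/(2D)$. Because $\|\mathbf e_{c(v)}-p\|^2\le2$, the quadratic coefficient is at least $-4m$.

It remains to compare $\mathbb E\,Q$ with $\Phi(q)$. Edges that are not inside a group contribute equally to both. An edge inside a star is monochromatic with probability $\beta+(1-\beta)\|p\|^2$. This exceeds $\langle q_u,q_v\rangle=\beta^2+(1-\beta)^2\|p\|^2$ by at least $\beta/2$. By independence of the groups $K$, the expected tax exceeds the tax term of $\Phi(q)$ by at most $\sum_K\operatorname{vol}(K)^2/(4m)=O(\sqrt n)$. Therefore
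$$\mathbb E\,Q\ge\frac{\beta|Y_2|}{2D}+\frac{\beta|Y_1|}{2(D+1)}-4\beta^2m-O(\sqrt n)\ge\frac{\beta\eta n}{4(D+1)}-4\beta^2kn-O(\sqrt n).$$
With $\beta=\eta/(32k(D+1))$, this is $\Omega(n)$. ∎

**Placing the twins.** Suppose that a clustering of $G-I$ is given, and that each vertex of $I$ must either join a cluster meeting $T$ or remain a singleton. The objective is a sum of concave functions of the numbers of vertices taking each of these at most $t+1$ options. So adding the vertices one at a time, each with the largest marginal gain, is optimal. This takes time $O(kn)$.

**Decomposition of $\mathcal M^*$.** We now give the merge step.

**Lemma 5.** *Let $0<\varepsilon\le1/2$ and $\tau\ge k/2$. Suppose that we are given at most $\varepsilon s$ edges $\mathcal B$ of $G-I$ such that $G'=G-I-\mathcal B$ has treewidth at most $\tau$. Then a clustering with $Q(\hat\chi)\ge Q^*-7\varepsilon s$ can be found in time $(\tau/\varepsilon)^{O(\tau)}n$.*

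*Proof.* Define $\tilde Q$ like $Q$, except that edges of $\mathcal B$ are not counted in $e(S)$. Degrees and $m$ are still those of $G$. Then $Q-\varepsilon s\le\tilde Q\le Q$.

Splitting a cluster into its components in $G-\mathcal B$ does not decrease $\tilde Q$. Hence $\tilde Q$ has a maximizer $\chi^\circ$ in which every cluster meets $T$, or is a single vertex of $I$, or is connected in $G'$.

*Regions.* Compute a tree decomposition of $G'$ of width at most $2\tau+1$. By duplicating bags, we may assume that its tree has $O(n)$ nodes and maximum degree at most $3$. Add $T$ to every bag. Bags now have size at most $b=8\tau$. Assign each vertex of $X$ and each edge of $G'$ to one node whose bag contains it.

The regions of level $0$ are the nodes. To form the next level, take a maximal matching among the tree edges that have an endpoint of degree at most $2$, and contract it. The contracted tree again has maximum degree at most $3$.

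In such a tree with $N\ge2$ nodes, at least half the nodes have degree at most $2$. So at least $N/4$ edges are eligible, and the matching has at least $N/20$ edges. Level $i$ therefore has $O((19/20)^in)$ regions. We stop when one region remains.

For a region $R$, let $V(R)$ be the union of its bags. Let $\partial R$ consist of $T$ and the vertices of $V(R)$ that also occur in a bag outside $R$. At most three tree edges leave $R$, so $|\partial R|\le3b$. Let $v(R)$ be the volume of the vertices assigned to $R$. On each level, $\sum_Rv(R)\le2s$.

*Partial solutions.* A partial solution for $R$ is a partition $\pi$ of $V(R)$. A class is *open* if it meets $\partial R$, and *closed* otherwise. Its *load* is the volume of those of its vertices that are assigned to $R$. The load of a closed class is its full volume.

The *score* $\operatorname{sc}(\pi)$ is the number of edges assigned to $R$ that lie inside a class, minus the taxes on the closed classes. We store only the partition induced on $\partial R$, the exact loads of the open classes, the score, and pointers for reconstruction.

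*Merging and pruning.* At level $0$, list all partitions of the bag. When $R_1$ and $R_2$ are merged, consider every pair of table entries $\pi_1,\pi_2$, and every partition $\omega$ of $\partial R_1\cup\partial R_2$ that agrees with $\pi_j$ on $\partial R_j$ for $j=1,2$. Unite the open classes that meet the same class of $\omega$.

Since $V(R_1)\cap V(R_2)\subseteq\partial R_1\cap\partial R_2$, the result is a partition that restricts to $\pi_1$ and $\pi_2$. Loads add. Scores also add, and we then subtract the taxes on the classes that have just become closed. A region that is not merged keeps its table.

Prune each table created at level $i$ as follows. Divide $[0,v(R)]$ into intervals of length
$$\frac{\varepsilon\,v(R)}{3b(i+1)^2},$$
using a single interval if $v(R)=0$. Among entries with the same partition of $\partial R$ and with corresponding open loads in the same intervals, keep one of largest score. Prune the final table once more, using $i=0$ in this formula.

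*Accuracy.* Let $\pi_R^\circ$ be the restriction of $\chi^\circ$ to $V(R)$. A cluster of $\chi^\circ$ that meets both $V(R_1)$ and $V(R_2)$ is open in both regions, because it meets $T$ or is connected in $G'$. So for $R=R_1\cup R_2$, the partition $\pi^\circ_R$ is obtained by merging $\pi^\circ_{R_1}$ and $\pi^\circ_{R_2}$, with the $\omega$ induced by $\chi^\circ$.

For an entry $\pi$ that agrees with $\pi^\circ_R$ on $\partial R$, the open classes $S$ of $\pi$ correspond to the open classes $S^\circ$ of $\pi_R^\circ$. Define
$$\operatorname{err}(\pi)=\operatorname{sc}(\pi_R^\circ)-\operatorname{sc}(\pi)+\sum_{S\text{ open}}\big|\operatorname{load}(S)-\operatorname{load}(S^\circ)\big|.$$
Before pruning, each level-$0$ table has such an entry with error $0$.

The function $a\mapsto a^2/4m$ is $1$-Lipschitz on $[0,2m]$. So when a class closes, the difference in tax is at most the difference in load, which leaves the sum at that moment. It follows that merging two such entries, with the $\omega$ induced by $\chi^\circ$, gives an entry whose error is at most the sum of their errors. Pruning at level $i$ adds at most $\varepsilon v(R)/(i+1)^2$ to the error. The final table therefore has an entry with error at most
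$$2\varepsilon s\Big(1+\sum_{i\ge0}(i+1)^{-2}\Big)\le6\varepsilon s.$$

The final region has boundary $T$. Extend this entry by placing the vertices of $I$ as $\chi^\circ$ does. By the Lipschitz bound again, the result has $\tilde Q\ge\tilde Q(\chi^\circ)-6\varepsilon s$. The algorithm places the twins optimally for every final entry, and returns the result with the largest $\tilde Q$. Thus $Q(\hat\chi)\ge Q^*-7\varepsilon s$.

*Running time.* A table at level $i$ has $(b(i+1)/\varepsilon)^{O(b)}$ entries, and is built in time of the same form. The total is
$$n\sum_{i\ge0}(19/20)^i\big(b(i+1)/\varepsilon\big)^{O(b)}=(b/\varepsilon)^{O(b)}n.$$
After its extra pruning, the final table has $(b/\varepsilon)^{O(b)}$ entries. Placing the twins and reconstructing the clustering therefore fit within the same bound. ∎

**Completing the proof of Theorem 2.** The classes of twins are found in linear time by partition refinement.

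If $n'<n_1$, try every clustering of $G-I$ and place the twins optimally. Some maximizer of $Q$ has connected clusters, so this finds an exact optimum. It takes time $c'n$.

Otherwise put $\varepsilon=c_1\delta/(7k)$, call the routine on $G-I$, and apply Lemma 5 with $\tau=\tau(\varepsilon)\ge k/2$. By Lemma 4, the loss is at most
$$7\varepsilon s\le7\varepsilon kn'=\delta c_1n'\le\delta Q^*.\qquad∎$$

**Completing the proof of Theorem 1(c).** By Lemma 1, Step 1 with unit weights is a partition routine for graphs of growth $f$, with $\tau(\varepsilon)=180W_f(\lceil6/\varepsilon\rceil)$. Apply Theorem 2. ∎

## 7 Proof of Theorem 3: Lower bounds

We use two known constructions.

* *Expanders* [16]. There is a constant $D$ such that, for each $M\ge2$, one can construct in polynomial time a loopless multigraph on $M$ vertices with degrees at most $D$, in which every set $S$ with $|S|\le M/2$ has at least $4|S|$ outgoing edges. The factor $4$ is obtained by repeating edges.
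* *Three-terminal cut* [8]. Let $F$ have $N$ edges. Replacing each edge by a fixed gadget, with three terminals shared by all gadgets, gives a multigraph $F'$. The least number of edges whose deletion pairwise separates the terminals of $F'$ is $\mathrm{OPT}=28N-\operatorname{maxcut}(F)$. Here integer weights are written as parallel edges.

If $F$ has degrees at most $\Delta_0$, then $F'$ has $N'=\Theta(N)$ edges and its non-terminals have bounded degree. Let $D_1$ be an absolute constant that bounds these degrees, $\Delta_0$, and $D+1$. Put $C_0=D_1^3$ and $a=\lceil16\log_2D_1\rceil$.

**Growth of subdivisions.** Given $\ell$, let $L$ be the odd member of $\{a\ell,a\ell+1\}$. For a multigraph $J$, let $J_L$ be obtained by replacing every edge with a path of length $L$.

**Lemma 6.** *If $J$ has $m_J$ edges and degrees at most $D_1$, and $2^{h(\ell)}\ge6am_J$, then $J_L$ has growth $f$. The value $h(\ell)=\infty$ is allowed.*

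*Proof.* Ignore isolated vertices, so that $J_L$ has at most $3a\ell m_J$ vertices. Fix $r\geq 1$ and put $j=\lfloor r/\ell\rfloor$ and $h=h(\ell)$.

If $j\ge h-1$, the minimality of $h$ gives $f(r)>\ell2^{h-1}\ge3a\ell m_J$, and we are done.

Suppose that $j<h-1$. For each length at most $r$, at most $D_1^{\lceil r/L\rceil+1}$ paths of that length start at a given vertex. Hence
$$|B(v,r)|\le rD_1^{\lceil r/L\rceil+2}.$$
For $r\le L$ this is at most $C_0r\le f(r)$. For $r>L$ we have $j\ge a\ge16$ and $\lceil r/L\rceil+2\le4r/L\le8j/a$. Then
$$|B(v,r)|\le(j+1)\ell\,2^{j/2}\le\ell2^j<f(j\ell)\le f(r).\qquad∎$$

**Encoding GapCut.** Let $F$ be an instance of GapCut with $N$ edges.

**Lemma 7.** *There is an absolute constant $\gamma_1\in(0,1)$ such that, for each of binary MAP and modularity, one can construct a multigraph $J$ with $O(N)$ edges and degrees at most $D_1$ with the following property. For every $\ell$, a $(1-\gamma_1/\ell)$-approximation on a disjoint union of $O(\ell)$ copies of $J_L$ solves GapCut for $F$. The reduction takes time polynomial in $N$ and $\ell$.*

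*Proof.* Put $\delta=\gamma_1/\ell$, so that $\delta L\le2a\gamma_1$.

*MAP.* Take $J=F$ and one copy of $J_L$. Let $\theta_v=0$ and $\theta_{uv}=\mathbf 1\{x_u\ne x_v\}$. Since $L$ is odd,
$$\mathcal H^*=(L-1)N+\operatorname{maxcut}(F)\le LN.$$
The error is at most $\delta LN\le\gamma_0N$ when $\gamma_1$ is small.

*Modularity.* Let $\kappa\ge4D$ be an integer constant, fixed below. Obtain $J$ from $F'$ by replacing the terminals with three copies $T_1,T_2,T_3$ of an expander on $M=2\kappa N'$ vertices. The edges at terminal $i$ are attached to distinct vertices of $T_i$.

Let $P$ be the number of edges of the expander. Then $P\ge2M=4\kappa N'$ and $m_J=3P+N'$. Let $G$ consist of $\kappa L$ copies of $J_L$, so that $m=\kappa L^2m_J$. A cluster of volume $2Lx$ pays tax $\lambda x^2$, where $\lambda=1/(\kappa m_J)$. We have
$$\frac1{4\kappa}\le\lambda P\le\frac1{3\kappa},\qquad\lambda P^2\ge N'.$$

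Call the number of cut edges plus the total tax the *cost*; on $G$ it equals $m-Q$. Splitting a cluster between copies does not increase the cost. So the least cost on $G$ is $\kappa L\,\Gamma$, where $\Gamma$ is the least cost on one copy, with the tax above. We claim that
$$\mathrm{OPT}+3\lambda P^2\le\Gamma\le\mathrm{OPT}+3\lambda P^2+N'/\kappa.\tag{5}$$

For the upper bound, use an optimal three-terminal partition, and cut each path between different parts once. The three volumes are $2L(P+x_i)$, where $x_i\ge0$ and $\sum_ix_i=N'$. The tax is at most
$$\lambda(3P^2+2PN'+N'^2)\le3\lambda P^2+N'/\kappa.$$

For the lower bound, take any coloring of $J_L$. Let $c_i$ be a most frequent color on the vertices of $T_i$, and let $u_i$ count the vertices of $T_i$ with other colors. Let $z_i$ count the paths of $T_i$ that are not monochromatic. Let $z$ count such paths among the other $N'$.

Each color other than $c_i$ occupies at most half of $T_i$, so expansion gives $z_i\ge2u_i$. The number $P_i\le P$ of paths of $T_i$ colored entirely with $c_i$ satisfies
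$$P_i\ge P-z_i-Du_i/2\ge P-Dz_i.$$
Hence $P_iP_j\ge P^2-PD(z_i+z_j)$. Let $q$ be the number of ordered pairs $(i,j)$ with $c_i=c_j$. The tax is at least
$$\lambda\sum_{c_i=c_j}P_iP_j\ge q\lambda P^2-6\lambda PD\sum_iz_i\ge q\lambda P^2-\frac12\sum_iz_i.$$
At least $z+\sum_iz_i$ edges are cut. So the cost is at least $z+\sum_iu_i+q\lambda P^2$.

If the $c_i$ are distinct, then $q=3$. Giving terminal $i$ the color $c_i$ yields a three-terminal cut of $F'$ with at most $z+\sum_iu_i$ edges, so this number is at least $\mathrm{OPT}$. Otherwise $q\ge5$, and the extra $2\lambda P^2\ge2N'$ exceeds $\mathrm{OPT}$. This proves (5).

Since $Q^*\le m$, a $(1-\delta)$-approximation determines $\Gamma$ within $\delta m/(\kappa L)=\delta Lm_J$. By (5), it determines $\operatorname{maxcut}(F)$ within $N'/\kappa+2a\gamma_1m_J$. Choosing first $\kappa$ large and then $\gamma_1$ small makes this at most $\gamma_0N$. ∎

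**Completing the proof of Theorem 3.** Put $\gamma=\min\{\gamma_1/2,\ 1/(6aD^2)\}$.

(a) Let $W=W_f(\gamma/\delta)$. We may assume $\gamma W>1$. Choose $\ell\le\gamma/\delta$ with $2^{h(\ell)}=W$. Let $J$ be an expander on $M=\lfloor W/(3aD)\rfloor\ge W/(6aD)$ vertices. By Lemma 6, $J_L$ has growth $f$. Also $\delta|E(J_L)|\le\gamma aDM\le M$.

Suppose that deleting at most $M$ edges leaves treewidth $\tau$. Then some bag of at most $\tau+1$ vertices separates the remaining graph into components that each contain at most $M/2$ vertices of $J$. Delete also the edges at that bag. The components now partition $V(J)$ into parts of size at most $M/2$. By expansion, at least $2M$ edges of $J$ join different parts, and the path of each contains a deleted edge. So $M+D(\tau+1)\ge2M$, which gives $\tau+1\ge M/D\ge\gamma W$.

(b) Take $J$ from Lemma 7, and let $\ell$ be least with $2^{h(\ell)}\ge6am_J$. Since $2^{h(j)}\ge f(j)/j\ge j^\sigma$ for every $j$, we have $\ell=N^{O(1)}$, and $\ell$ can be found in polynomial time. By Lemma 6, the instance has growth $f$.

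Run the assumed algorithm with $\delta=\gamma_1/\ell$. Then $\gamma/\delta<\ell$, so the minimality of $\ell$ gives $W_f(\gamma/\delta)<6am_J=O(N)$. By Lemma 7, this solves GapCut in time $\Psi(O(N))N^{O(1)}$.

(c) Fix $\ell$ with $h(\ell)=\infty$. Lemma 6 then applies to every $J$, and Lemma 7 gives a polynomial-time reduction with the constant $\delta=\gamma_1/\ell$. ∎

## 8 Conclusion

With a hierarchical merge step, Partition-Merge approximates modularity on every class with a partition routine, regardless of the degrees and of the size of the optimum. On graphs of bounded growth, the function $W_f$ determines the width of the best partitions. Under SH it also determines the power in the exponent of the running time, for both MAP and modularity. Our exponent for modularity has one more logarithmic factor than the one for binary MAP, and we do not know whether it is needed.

## References

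1. V. Agdur, N. Kamčev, F. Skerman. Universal lower bound for community structure of sparse graphs. arXiv:2307.07271.
2. S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8, 2012.
3. B. Awerbuch. Complexity of network synchronization. *J. ACM* 32, 1985.
4. B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.
5. V. Blondel, K. Jung, P. Kohli, D. Shah. Partition-Merge: distributed inference and modularity optimization. arXiv:1309.6129.
6. M. Cáceres, S. Kisfaludi-Bak, S. Odak. Shifting is optimal under Gap-ETH: a lower bound framework for geometric approximation schemes. arXiv:2607.06069.
7. R. Campbell, M. Distel, J. P. Gollin, D. J. Harvey, K. Hendrey, R. Hickingbotham, B. Mohar, D. R. Wood. Graphs of linear growth have bounded treewidth. arXiv:2210.13720.
8. E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.* 23, 1994.
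9. E. Demaine, M. Hajiaghayi, K. Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. FOCS 2005.
10. T. Dinh, X. Li, M. Thai. Network clustering via maximizing modularity: approximation algorithms and theoretical limits. ICDM 2015.
11. I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.
12. Z. Dvořák. Sublinear separators, fragility and subexponential expansion. *European J. Combin.* 52, 2016.
13. Z. Dvořák, S. Norin. Treewidth of graphs with balanced separations. *J. Combin. Theory B* 137, 2019.
14. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69, 2004.
15. G. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM J. Comput.* 14, 1985.
16. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.
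17. T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. FOCS 2021.
18. M. Lampis. Parameterized approximation schemes using graph widths. ICALP 2014.
19. M. Lasoń, M. Sulkowska. Modularity of minor-free graphs. arXiv:2102.07253.
20. C. Le Coz, A. Gournay. Separation profiles, isoperimetry, growth and compression. arXiv:1910.11733.
21. D. Marx. On the optimality of planar and geometric approximation schemes. FOCS 2007.
22. C. McDiarmid, F. Skerman. Modularity of regular and treelike graphs. arXiv:1606.09101.
23. K. Meeks, F. Skerman. The parameterised complexity of computing the maximum modularity of a graph. arXiv:1807.06965.
24. MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.
25. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43, 1991.
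26. M. Romero, M. Wrochna, S. Živný. Pliability and approximating Max-CSPs. *J. ACM* 70, 2023.
27. R. Stearns, H. Hunt. Power indices and easier hard problems. *Math. Systems Theory* 23, 1990.
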